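# Almost Sure Convergence of Compound Gaussian Least Squares for Arbitrary Scale Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized compound Gaussian least squares (G-CG-LS) solves linear inverse problems by alternately updating a Gaussian variable and a scale variable. Lyons, Raj, and Cheney showed that its limit points are stationary when the scale regularizer is convex or twice continuously differentiable. We prove that, for almost every sensing matrix and measurement vector, the entire sequence converges. The regularizer need only be lower semicontinuous and coercive, and no Kurdyka–Łojasiewicz inequality is assumed. For every diagonal covariance, and for all but countably many ridge parameters otherwise, convergence is linear when the regularizer has a positive domain or is twice continuously differentiable on the closed orthant. A second theorem treats fixed sensing matrices, as in tomography. Examples show that convergence can fail for exceptional sensing matrices, and that the linear rate can fail for exceptional covariances.

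**Index Terms.** Inverse problems, compound Gaussian prior, block coordinate descent, linear convergence.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $\odot$ | Entrywise product |
| $D_v$ | Diagonal matrix with diagonal $v$ |
| $v_S$, $A_S$, $P_{ST}$ | Entries, columns, and block selected by index sets |
| $\mathcal P_{\mathcal C}$ | Projection onto a closed convex set $\mathcal C$ |
| null, a.e. | With respect to Lebesgue measure |

## I. Introduction

Tomography and compressive sensing recover a signal from few linear measurements, so they depend on a good prior. Compound Gaussian (CG) priors write the signal as the product of a Gaussian vector and a scale vector. The G-CG-LS algorithm of Lyons, Raj, and Cheney [1] leaves the scale distribution unspecified, which allows it to be learned. A convergence theory for this algorithm should therefore ask as little as possible of the scale regularizer.

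The main theorem of [1] assumes a coercive regularizer that is convex or $C^2$, and concludes that limit points are stationary [1, Theorem 2]. Convergence of the sequence is obtained only by assuming nondegenerate stationary points [1, Corollary 4], and no rate is given. General block descent theory gives convergence under a Kurdyka–Łojasiewicz (KL) inequality, and a linear rate when the KL exponent is $1/2$ [2]–[4]. Later refinements retain the KL hypothesis [5], [6].

### A. Contributions

We show that randomness in the data can replace these hypotheses. Specifically, we:

1. Prove convergence of the whole G-CG-LS sequence for almost all data, for every covariance and every lower semicontinuous coercive regularizer.
2. Derive linear rates covering all four covariance structures of [1].
3. Extend these results to every fixed sensing matrix without zero columns, for convex or separable regularizers and almost every diagonal covariance.
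4. Allow the accelerated inexact Gaussian updates that [1] proposes but does not analyze.
5. Give examples of nonconvergence, of sublinear convergence, and of failure of the KL inequality on an open set of data.

## II. Background

### A. Compound Gaussian Prior

The measurements are $y=Ac+\nu$, where $A\in\mathbb R^{m\times n}$ and $m,n\ge1$ are arbitrary. Under a CG prior, $c=z\odot u$ with $u$ Gaussian and $z\geq 0$. Maximum a posteriori estimation of $w=(u,z)$ minimizes

$$F(w)=f(w)+\mathcal R(z),\qquad f(w)=\tfrac12\|y-A(z\odot u)\|^2+\tfrac12u^TP^{-1}u, \tag{1}$$

where $P\succ0$. We set $\mathcal R=+\infty$ outside its domain $\mathfrak Z\subseteq[0,\infty)^n$. With $r=y-A(z\odot u)$ and $q=A^Tr$,

$$\nabla_uf=P^{-1}u-z\odot q,\qquad \nabla_zf=-u\odot q. \tag{2}$$

### B. Rates and Generic Problems

Rates are known for particular priors. Quadratic $\mathcal R$ and $P=I$ give the Hadamard parametrization of the Lasso [7], [8], whose KL exponents at second-order stationary points are studied in [9]. A related alternating method converges linearly for gamma hyperpriors with a convex cost [10].

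Generic nondegeneracy is known under linear perturbations of convex, lower-$C^2$, and semialgebraic functions [11], [12]. Generic data have been used for injective operators with piecewise smooth penalties [13], and for least squares over smooth varieties [14]. We borrow the combination of Minty's parametrization with measure estimates for Lipschitz maps, found in [11] and in Mignot's theorem [15, Theorem 9.65].

These results do not cover (1). Its data act only through the $n$ products $z_iu_i$, while there are $2n$ unknowns and $\mathcal R$ is arbitrary. We control the other $n$ directions through the quadratic map $v\mapsto v\odot Pv$, which has finite fibers.

## III. Iterative Algorithm: G-CG-LS

Our standing assumption is the following.

**(H)** The domain $\mathfrak Z$ is nonempty and the sublevel sets of $\mathcal R$ are compact.

Equivalently, $\mathcal R$ is proper, lower semicontinuous, and coercive. The analysis in [1] also rests on this compactness [1, Lemma 5].

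### A. Update Methods

Start from any $w_0\in\mathbb R^n\times\mathfrak Z$. Iteration $k$ obtains $z_k$ from $z_{k-1}$ by a fixed number $J\geq1$ of scale steps, with $u=u_{k-1}$. The steps are of one of two types.

*Iterative shrinkage and thresholding (ISTA):*
$$z^+\in\operatorname{prox}_{\eta\mathcal R}\big(z-\eta\nabla_zf(u,z)\big).$$
This step needs only (H), and any element of the proximal set may be chosen.

*Projected gradient descent (PGD):*
$$z^+=\mathcal P_{\overline{\mathfrak Z}}\big(z-\eta\nabla_zF(u,z)\big).$$
For this step we require that $\mathfrak Z$ be convex, that $\mathfrak Z=O\cap\overline{\mathfrak Z}$ for an open set $O$, and that $\mathcal R|_{\mathfrak Z}$ extend to $O$ with a locally Lipschitz gradient.

Next, $u_k$ approximates the Tikhonov solution $\mathcal T(z_k)=\arg\min_uf(u,z_k)$. This subproblem has Hessian $H_k=D_{z_k}A^TAD_{z_k}+P^{-1}$, and we write $\|v\|_{H_k}^2=v^TH_kv$.

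A run is **admissible** if there are $\underline\eta,\alpha>0$ and $\vartheta\in[0,1)$ such that every scale step and every iteration satisfy

$$\eta\ge\underline\eta,\qquad F(u,z^+)\le F(u,z)-\alpha\|z^+-z\|^2, \tag{3}$$

$$\|u_k-\mathcal T(z_k)\|_{H_k}\le\vartheta\|u_{k-1}-\mathcal T(z_k)\|_{H_k}. \tag{4}$$

Appendix A verifies (3) for small fixed steps and for backtracking. It verifies (4) for exact solves and for any positive number of Nesterov steps.

### B. Convergence of G-CG-LS

Stationary and nondegenerate points are defined in the Appendix. Convergence to $w^*$ is **linear** if $\|w_k-w^*\|+|F(w_k)-F(w^*)|\le C\lambda^k$ for some $C$ and $\lambda\in(0,1)$. The reconstructions $z_k\odot u_k$ then converge linearly as well.

**Proposition 1.** *Under (H), the limit points of an admissible run form a nonempty connected set of stationary points. If the run converges to a nondegenerate point, it converges linearly.*

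Our main result follows. Its exceptional set is independent of the initial point, the step sizes, and $J$.

**Theorem 2.** *Let $\mathcal R$ satisfy (H). For each $P_0\succeq0$ there is a countable set $E(P_0)$, depending also on $\mathcal R$, such that the following holds. Call $P$ **regular** if it is diagonal, or if $P=P_0+\epsilon I$ with $P_0\succeq 0$ and $\epsilon\in(0,\infty)\setminus E(P_0)$. For every $P\succ0$ and almost every $(A,y)$:*

*(a) The cost (1) has at most countably many stationary points, and every admissible run converges to one of them, $(u^*,z^*)$.*

*(b) If $P$ is regular and no index satisfies $u_i^*=z_i^*=0$, convergence is linear. The second condition always holds when $\mathfrak Z\subseteq(0,\infty)^n$.*

*(c) If $P$ is regular, $\mathfrak Z=[0,\infty)^n$, and $\mathcal R|_{\mathfrak Z}$ has a $C^2$ extension to a neighborhood of $\mathfrak Z$, every admissible run converges linearly.*

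The scaled identity and diagonal covariances of [1] are always regular. Its tridiagonal and full covariances have the form $LL^T+\epsilon I$ treated here.

**Corollary 3.** *Suppose $(A,\nu)$ has a joint density and is independent of the signal, as in Gaussian compressive sensing. Then Theorem 2 holds with probability one. For the log-normal regularizer $\mu\|\log z\|^2$, $\mu>0$, and for independent gamma priors with shape greater than one, convergence is almost surely linear for every $P\succ0$.*

A Radon matrix is not random. In that setting a generic diagonal covariance takes the place of a generic sensing matrix.

**Theorem 4.** *Let $A$ have no zero column. Let $\mathcal R$ satisfy (H) and be either convex or of the form $\sum_i\mathcal R_i(z_i)$. For almost every $(y,p)\in\mathbb R^m\times(0,\infty)^n$, conclusions (a)–(c) hold with $P=D_p$.*

Proposition 1 is proved in Appendix B, Theorem 2 in Appendices C and D, and the other two results in Appendix E.

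## IV. Sharpness Examples

### A. Nonconvergence

Noise alone does not ensure convergence. The next result, proved in Appendix F, adapts the spiral construction of [16], [17].

**Proposition 5.** *Let $n=3$, $P=I$, and $A=e_1(1,1,1)$. There are a $C^\infty$ strongly convex regularizer on a compact convex domain and a point $z_0$ with the following property. Whenever $|y_1|\ge2$, every admissible PGD run from $(\mathcal T(z_0),z_0)$ with $J=1$, exact Tikhonov solves, and steps $\eta\le1$ has a circle of limit points. The reconstructions do not converge.*

### B. Failure of the KL Inequality

Let $m=n=1$, $P=1$, $\mathcal R(0)=0$, and
$$\mathcal R(z)=z^2\big(1+\tfrac25\sin\log z-\tfrac15\cos\log z\big),\qquad z>0.$$
Then $\mathcal R''\ge2-\sqrt2$, so $\mathcal R$ is strongly convex. Suppose $1<A^2y^2<1.1$. The reduced cost $\phi(z)=\min_uF(u,z)$ satisfies
$$\phi(z)-\phi(0)\ge(0.45-5^{-1/2})z^2>0,\qquad \frac{\phi'(z)}z=2+\sin\log z-\frac{A^2y^2}{(1+A^2z^2)^2}.$$
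Stationary points of strictly larger cost therefore accumulate at the global minimizer, which rules out a KL inequality there. This happens on an open set of data, so Theorem 2(a) cannot be obtained by showing that $F$ is generically a KL function.

### C. An Exceptional Covariance

Let $m=n=2$,
$$P^{-1}=\begin{pmatrix}6&-4\\-4&3\end{pmatrix},\qquad \mathcal R(z)=2\log z_1-\log z_2\quad\text{on }[\tfrac12,2]^2.$$
In the variables $u$ and $c=z\odot u$, near $u=c=(1,1)$, the cost splits as
$$\big[\tfrac12u^TP^{-1}u-2\log u_1+\log u_2\big]+\big[\tfrac12\|y-Ac\|^2+2\log c_1-\log c_2\big].$$
The first bracket is critical at $(1,1)$. Its Hessian there is positive semidefinite with kernel spanned by $(1,2)$, and its third derivative along that vector is $12$. For $A=2I$ and $y=(3,3/2)$, the second bracket is critical at $(1,1)$ with Hessian $\operatorname{Diag}(2,5)$. This strict minimum persists for all nearby data.

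For such data, take PGD with $J=1$, exact solves, and a small fixed step. Locally this is gradient descent on $\phi$. On a center manifold it has the form $x\mapsto x-\kappa x^2+o(x^2)$ with $\kappa\ne0$, so orbits on one side converge at the exact order $1/k$. The regularity of $P$ thus cannot be dropped from Theorem 2(b).

## V. Conclusion and Future Work

For almost all data, G-CG-LS converges for every regularizer with compact sublevel sets, and the rate is linear in the cases listed in Theorem 2. The rate constants are not explicit, and the limit is only shown to be stationary. We have not proved a rate for general nonsmooth regularizers at limits with $u_i^*=z_i^*=0$. That case, and the extension of Theorem 4 to correlated covariances, remain for future work.

## VI. Appendix

We use four standard facts.

- **(T1)** Lipschitz maps between Euclidean spaces extend from arbitrary subsets. A locally Lipschitz map on an open subset of $\mathbb R^d$ is differentiable a.e., and the gradient of each component vanishes a.e. on that component's zero set. If the target is $\mathbb R^d$, null sets and the set where the derivative is singular have null images [18, Ch. 3].
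- **(T2)** A semialgebraic subset of $\mathbb R^n\times\mathbb R^n$ with finite fibers over the first factor is a finite union of graphs of $C^1$ maps on $C^1$ submanifolds. This follows from $C^1$ cell decomposition [19, Ch. 7].
- **(T3)** If a subset of $\mathbb C^d$ is defined by polynomial equations and inequations, its projection onto a coordinate is finite or cofinite (Chevalley's theorem [20]).
- **(T4)** A bounded sequence in $\mathbb R^d$ whose increments tend to zero has a connected set of limit points [21, Proposition 12.4.1].

For a positive integer $\rho$, let $\mathcal G_\rho$ be the set of $(z,\xi)\in\mathfrak Z\times\mathbb R^n$ satisfying

$$\mathcal R(\zeta)\ge\mathcal R(z)+\langle\xi,\zeta-z\rangle-\tfrac\rho2\|\zeta-z\|^2\quad\text{for all }\zeta. \tag{5}$$

These sets increase with $\rho$, and they are closed by lower semicontinuity.

**Definition 1.** A point $w^*$ is **stationary** if $\nabla_uf(w^*)=0$ and $(z^*,-\nabla_zf(w^*))\in\mathcal G_\rho$ for some $\rho$. It is **nondegenerate** if, in addition, for every $\rho$ there are $C,\delta>0$ such that

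$$\|w-w^*\|\le C\|g\|,\qquad g=\nabla f(w)+(0,\xi), \tag{6}$$

whenever $w=(u,z)$, $(z,\xi)\in\mathcal G_\rho$, and $\|w-w^*\|+\|g\|<\delta$.

This is proximal stationarity. In the convex and $C^2$ settings it agrees with the first-order condition of [1].

If $\mathcal R|_{\mathfrak Z}$ extends with a locally Lipschitz gradient near a compact set $K\subseteq\mathfrak Z$, then for some $\rho$,

$$(z,\nabla\mathcal R(z))\in\mathcal G_\rho\quad\text{for all }z\in K. \tag{7}$$

Indeed, Taylor's inequality gives (5) for $\zeta$ within a fixed distance of $z$. The lower bound on $\mathcal R$ gives it for all other $\zeta$ once $\rho$ is large.

### A. Descent Bounds

The set $\mathcal K=\{F\le F(w_0)\}$ is compact by (H). For ISTA, put $L=\max_{\mathcal K}\|AD_u\|^2$. Comparing $z^+$ with $z$ in the proximal problem shows that $F$ decreases by at least $\frac12(\eta^{-1}-L)\|z^+-z\|^2$.

For PGD, choose $\delta>0$ so that the closed $\delta$-neighborhood of the $z$-projection of $\mathcal K$ lies in $O$. There $\nabla_zF$ has a Lipschitz constant $L$ that is uniform over the relevant $u$. Since $\|z^+-z\|\le\eta\|\nabla_zF\|$, all $\eta$ below a uniform threshold give $\|z^+-z\|\le\delta$, and hence $z^+\in\mathfrak Z$. The same decrease follows.

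Thus small fixed steps satisfy (3), and so does geometric backtracking on the decrease in (3) from a fixed trial step. The line search tests of [1] likewise pass for all small steps, and they imply the decrease [1, Lemmas 1 and 3].

Exact solves satisfy (4) with $\vartheta=0$. For Nesterov steps, use momenta $\beta_j\in[0,1]$ and a fixed step $\eta_u>0$ with $\eta_u\max_{\mathcal K}\|\nabla_u^2f\|\le1$. Along an eigenvector of $H_k$ with eigenvalue $\lambda$, the error obeys
$$e_{j+1}=b\big(e_j+\beta_j(e_j-e_{j-1})\big),\qquad e_{-1}=e_0,\quad b=1-\eta_u\lambda\in[0,1).$$
Put $V_j=(1-b)e_j^2+b(e_j-e_{j-1})^2$. Expanding gives
$$V_{j+1}=b\big[(1-b)e_j^2+b\beta_j^2(e_j-e_{j-1})^2\big]\le bV_j.$$
Hence $e_j^2\le b^je_0^2$, and (4) holds with $\vartheta^2=1-\eta_u\lambda_{\min}(P^{-1})$.

### B. Proposition 1 Details

The rate follows the error bound method of Luo and Tseng [22].

*Proof of Proposition 1.* All iterates, including the inner ones, lie in $\mathcal K$. Put $d_k=(F(w_{k-1})-F(w_k))^{1/2}$, so that $d_k\to0$. By (3), each scale step in iteration $k$ has length $O(d_k)$. By (4), the Gaussian update decreases $F$ by at least
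$$\tfrac12(1-\vartheta^2)\|u_{k-1}-\mathcal T(z_k)\|_{H_k}^2.$$
The matrices $H_k\succeq P^{-1}$ are bounded. Therefore $\|u_k-u_{k-1}\|$ and $\|\nabla_uf(w_k)\|$ are $O(d_k)$.

Let the last scale step of iteration $k$ go from $z$ to $z_k$ with step size $\eta$. For ISTA, set
$$\xi_k=(z-z_k)/\eta-\nabla_zf(u_{k-1},z).$$
Proximal optimality gives $(z_k,\xi_k)\in\mathcal G_\rho$ for $\rho\ge1/\underline\eta$. For PGD, add $\nabla\mathcal R(z_k)-\nabla\mathcal R(z)$ to this vector. Then $\xi_k-\nabla\mathcal R(z_k)$ is normal to $\overline{\mathfrak Z}$ at $z_k$, and (7) gives the same membership for a fixed $\rho$. In both cases,
$$g_k=\nabla f(w_k)+(0,\xi_k)=O(d_k).$$
Since $\mathcal G_\rho$ is closed, every limit point is stationary. Connectedness follows from (T4).

If $w_k\to w^*$ and $w^*$ is nondegenerate, then $\|w_k-w^*\|=O(d_k)$ for large $k$. Put $\delta_k=F(w_k)-F(w^*)$, which is nonnegative by monotonicity and lower semicontinuity. Applying (5) at $(z_k,\xi_k)$ with $\zeta=z^*$ gives
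$$\delta_k\le\langle g_k,w_k-w^*\rangle+O(\|w_k-w^*\|^2)\le C(\delta_{k-1}-\delta_k).$$
Thus $\delta_k$ decays geometrically, and so does $\|w_k-w^*\|=O(\sqrt{\delta_{k-1}})$. ∎

### C. Parametrizing the Stationary Points

By (2), a stationary point satisfies

$$u=Pv,\qquad (z,\xi)\in\mathcal G_\rho,\qquad z\odot\xi=v\odot Pv, \tag{8}$$

where $v=z\odot q$ and $\xi=u\odot q$. Moreover, $r\ne0$ when $y\ne0$, because $r=0$ forces $u=0$ and then $y=0$.

**Lemma 1.** *For each $\rho$ there is a Lipschitz gradient map $Z:\mathbb R^n\to\mathbb R^n$ such that, with $\Xi(x)=x-2\rho Z(x)$, every $(z,\xi)\in\mathcal G_\rho$ equals $(Z(x),\Xi(x))$ at $x=\xi+2\rho z$.*

*Proof.* Let $h$ be the closed convex hull of $\mathcal R+\frac\rho2\|\cdot\|^2$. Inequality (5) gives $\xi+\rho z\in\partial h(z)$. Hence $x$ is a subgradient at $z$ of the strongly convex function $h+\frac\rho2\|\cdot\|^2$. Take $Z$ to be the gradient of that function's conjugate. ∎

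**Lemma 2.** *There are countably many Lipschitz maps $\sigma:\mathbb R^n\to\mathbb R^n$ such that every $v\in\mathbb R^n$ satisfies $v=\sigma(v\odot Pv)$ for one of them.*

*Proof.* Every complex solution of $v\odot Pv=t$ satisfies

$$\lambda_{\min}(P)\|v\|^2\le \bar v^TPv\le\sum_i|v_i||(Pv)_i|=\|t\|_1. \tag{9}$$

The solution set is bounded, so it is finite by (T3). Apply (T2) to the real set $\{(t,v):t=v\odot Pv\}$. Each resulting $C^1$ map is locally Lipschitz. Split its domain into countably many pieces on which it is Lipschitz, and extend each piece by (T1). ∎

For each $\rho$, each $\sigma$, and each index set $T$, we define a **chart** with parameter $x\in\mathbb R^n$. Let $\hat x$ be $x$ with its entries in $T$ set to zero, and put
$$z=Z(\hat x),\quad \xi=\Xi(\hat x),\quad v=\sigma(z\odot\xi),\quad u=Pv,\quad c=z\odot u,$$

$$q_i=x_i\quad(i\in T),\qquad q_i=\frac{z_iv_i+u_i\xi_i}{z_i^2+u_i^2}\quad(i\notin T). \tag{10}$$

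These functions are locally Lipschitz on the open set where the denominators are nonzero. There are countably many charts, and none depends on $(A,y)$.

Every stationary point occurs in a chart, together with its vectors $v,\xi,q$. To see this, choose $\rho$ and $\sigma$ using (8), and let $T=\{i:u_i=z_i=0\}$. Then $(\xi+2\rho z)_T=0$. Take $x_T=q_T$ and $x_{T^c}=(\xi+2\rho z)_{T^c}$. This parameter is a zero of

$$G(x)=q(x)-A^Tr(x),\qquad r(x)=y-Ac(x). \tag{11}$$

**Lemma 3.** *Let $c,q:U\to\mathbb R^n$ be locally Lipschitz on an open set $U\subseteq\mathbb R^n$, and let $N\subseteq U\times\mathbb R^m$ be null. Call a zero $x$ of (11) **good** if $(x,r(x))\notin N$, both $c$ and $q$ are differentiable at $x$, and $DG(x)$ is invertible.*

*(i) For almost every $(A,y)$, every zero with $r(x)\ne0$ is good.*

*(ii) Let $A=A_0D_\gamma$ with $A_0$ fixed. For almost every $(\gamma,y)$, every zero at which $q(x)$ has no zero entry is good.*

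*Proof.* By (T1), we may enlarge $N$ to contain all $(x,r)$ for which $c$ or $q$ is not differentiable at $x$. We solve for the data in

$$A^Tr=q(x),\qquad y=r+Ac(x). \tag{12}$$

For (i), fix $j$ and suppose $r_j\ne0$. Let $A'$ consist of the rows of $A$ other than row $j$. Equations (12) determine row $j$ and $y$. This defines a locally Lipschitz map $\Psi(x,r,A')=(A,y)$ whose domain and target both have dimension $mn+m$.

For (ii), work on the open set where $A_0^Tr$ has no zero entry, and set $\gamma_i=q_i(x)/(A_0^Tr)_i$. This defines $\Psi(x,r)=(\gamma,y)$, with both dimensions equal to $n+m$.

Discard the images of the parameters with $(x,r)\in N$ or with $D\Psi$ singular, for every $j$ in case (i). These images are null by (T1). For the remaining data, suppose a zero of the stated kind has $DG(x)\dot x=0$ with $\dot x\ne0$. Take $\dot r=-A\,Dc(x)\dot x$, and in case (i) take $\dot A'=0$. Differentiating (12) gives
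$$\dot A^Tr=Dq(x)\dot x-A^T\dot r=DG(x)\dot x=0.$$
In either case this forces $\dot A=0$, with $\dot\gamma=0$ in (ii). Then $\dot y=0$ as well. So $D\Psi$ is singular, a contradiction. ∎

For the rate we must also avoid singularities of $v\mapsto v\odot Pv$. Let $\Delta(P)$ be the semialgebraic set of vectors $t=v\odot Pv$, with $v\in\mathbb R^n\setminus\{0\}$, for which

$$\det\big(P_{SS}+\operatorname{Diag}(t_i/v_i^2)_{i\in S}\big)=0,\qquad S=\operatorname{supp}v. \tag{13}$$

Call $P$ **nonresonant** for $\mathcal R$ if, for every $\rho$, the set

$$\{\xi+2\rho z:(z,\xi)\in\mathcal G_\rho,\ z\odot\xi\in\Delta(P)\} \tag{14}$$

is null. Every diagonal $P$ is nonresonant, since the matrix in (13) is then $2P_{SS}$.

**Lemma 4.** *Let $P(\epsilon)$ be a matrix of real rational functions that is positive definite for $\epsilon>0$, with $P(\epsilon)/\epsilon\to I$ as $\epsilon\to\infty$. Then $P(\epsilon)$ is nonresonant for all but countably many $\epsilon>0$.*

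*Proof.* Fix $t\in\mathbb R^n$ and $S\ne\emptyset$. Consider the complex $\epsilon$, other than poles, for which some $v\in(\mathbb C\setminus\{0\})^S$ solves both $v\odot P(\epsilon)_{SS}v=t_S$ and (13). By (T3), they form a finite or cofinite set.

For real $\epsilon\to\infty$, put $\tilde v=\sqrt\epsilon\,v$. By (9), these vectors are bounded, so $\tilde v_i^2\to t_i$ uniformly over all solutions of the quadratic system. The matrix in (13), divided by $\epsilon$, therefore tends to a diagonal matrix with entries $2$ where $t_i\ne0$ and $1$ where $t_i=0$. The set above thus omits all large real $\epsilon$, so it is finite.

Now fix $\rho$. Each $x$ belongs to only finitely many of the Borel sets
$$B_\epsilon=\{x:Z(x)\odot\Xi(x)\in\Delta(P(\epsilon))\}.$$
If uncountably many had positive measure, infinitely many would meet one ball in sets of measure at least some $\delta>0$. The limit superior of a sequence of these sets would have measure at least $\delta$, although it is empty. Finally, $B_\epsilon$ contains (14), and there are countably many $\rho$. ∎

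### D. Theorem 2 Details

For disjoint index sets $S\ne\emptyset$ and $T$, put
$$P^{S,T}=P_{SS}-P_{ST}P_{TT}^{-1}P_{TS}.$$
When $P=P_0+\epsilon I$, Lemma 4 applies to $P$ and to every $P^{S,T}$. Let $E(P_0)$ consist of the values of $\epsilon$ for which $P$ is resonant for $\mathcal R$. In the setting of (c), include also those for which some $P^{S,T}$ is resonant for $z_S\mapsto\mathcal R(z_S,0)$. This set is countable. We assume $y\ne0$ throughout.

*Proof of (a).* Apply Lemma 3(i) to every chart. For almost all data, each stationary point is represented by a good zero of (11). Good zeros are isolated, so there are at most countably many stationary points. A nonempty countable connected subset of Euclidean space is a single point. By Proposition 1, the bounded sequence $w_k$ converges. ∎

*Proof of (b).* We show that, for nonresonant $P$ and almost all data, every stationary point with $(u_i,z_i)\ne(0,0)$ for all $i$ is nondegenerate. Proposition 1 then gives the rate.

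Such points occur in charts with $T=\emptyset$. In Lemma 3(i), exclude the following null sets of parameters $x$:

- the set (14);
- the points where $Z$ is not differentiable;
- the points where $\Xi_i(x)=0$ but $\nabla\Xi_i(x)\ne0$ for some $i$.

*Step 1: No index has $u_i=q_i=0$.* Suppose one does. Then $\xi_i=v_i=0$, so row $i$ of $D\Xi(x)$ vanishes. Since $\Xi$ is a gradient map, its derivative is symmetric and column $i$ vanishes too. Writing $\partial_i$ for differentiation in $x_i$, we obtain
$$\partial_i\xi=0,\qquad\partial_iz=\frac{e_i}{2\rho},\qquad\partial_i(z\odot\xi)=\frac{\xi_ie_i}{2\rho}=0.$$
Because $\sigma$ is Lipschitz, $\partial_iv=\partial_iu=0$. Hence $\partial_ic=u_ie_i/(2\rho)=0$. Formula (10) gives $\partial_iq_j=0$ for $j\ne i$. The numerator of $q_i$ vanishes and has derivative $v_i/(2\rho)=0$, so $\partial_iq_i=0$ as well. Thus $DG(x)$ has a zero column, contradicting Lemma 3.

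*Step 2: The matrix $B=D_u+D_qPD_z$ is invertible.* Let $S=\operatorname{supp}v$. Expansion in principal minors gives
$$\det B=\prod_{i\notin S}u_i\,\prod_{i\in S}v_i\,\det\big(P_{SS}+\operatorname{Diag}(u_i/v_i)_{i\in S}\big).$$
If $i\notin S$, then $z_i=0$ or $q_i=0$, so $u_i\ne0$ by assumption or by Step 1. The last determinant is nonzero because $x$ lies outside (14).

*Step 3: The error bound.* The map
$$\Theta(z,q)=\big(z,\ q\odot P(z\odot q)\big)$$
has Jacobian determinant $\det B$, where $u=P(z\odot q)$. Cover the set where this is nonzero by countably many open sets on which $\Theta$ is a diffeomorphism. Write each local inverse as $(z,\xi)\mapsto(z,\kappa(z,\xi))$. For each inverse and each $\rho$, apply Lemma 3(i) to the new functions
$$q(x)=\kappa(Z(x),\Xi(x)),\qquad u(x)=P(Z(x)\odot q(x)),\qquad c(x)=Z(x)\odot u(x).$$
Denote the stationary point by $w^*$ and take any $\rho$ with $(z^*,\xi^*)\in\mathcal G_\rho$. By Step 2, $x^*=\xi^*+2\rho z^*$ is a good zero of (11) for a local inverse around $(z^*,q^*)$.

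Let $w=(u,z)$, $\xi$, and $g$ be as in Definition 1, with $\delta$ small. Put $\hat q=A^T(y-A(z\odot u))$ and $x=\xi+2\rho z$. These are close to $q^*$ and $x^*$. By (2),
$$u=P(z\odot\hat q)+O(\|g\|),\qquad\Theta(z,\hat q)=(z,\xi)+O(\|g\|).$$
Inverting $\Theta$ gives $\hat q=q(x)+O(\|g\|)$, and hence $u=u(x)+O(\|g\|)$. Consequently,
$$G(x)=q(x)-\hat q+A^TA\big(c(x)-z\odot u\big)=O(\|g\|).$$
Since $DG(x^*)$ is invertible, $\|x-x^*\|=O(\|g\|)$. The maps $Z$ and $u(\cdot)$ are locally Lipschitz, so (6) follows. It also holds for smaller $\rho$, because the sets $\mathcal G_\rho$ are nested. ∎

*Proof of (c).* Use $F$ and $\mathcal R$ also for their $C^2$ extensions. For disjoint $S,T$, let $F_{S,T}$ be the restriction of $F$ to
$$\{u_T=0,\ z_{S^c}=0,\ z_S>0\}.$$
It depends on the data only through $(A_S,y)$. The variables $u_i$ with $i\notin S\cup T$ appear only in the positive definite quadratic term. Minimizing them out gives a cost of the form (1) with covariance $P^{S,T}$.

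By (a) and the proof of (b), for almost every $(A_S,y)$ the stationary points of that cost with $z_S>0$ are countable and nondegenerate. By (6) and (7), their Hessians are invertible. Taking a Schur complement shows that $F_{S,T}$ also has countably many critical points, all with invertible Hessians. For $S=\emptyset$ this is immediate.

Let $\mathcal E_{S,T}$ be the set of data admitting a point $(u,z)$ with $z\geq0$ and $\operatorname{supp}z=S$ at which, in the variables $(u,z_{S\cup T})$, the gradient of $F$ vanishes and the Hessian $M$ is singular. This set is $\sigma$-compact. We claim that it is null.

Fix $(A_S,y)$ outside the null sets above. The point in question is one of the countably many critical points of $F_{S,\emptyset}$, so fix one of them. Its residual $r\ne0$ does not depend on $A_{S^c}$, and $A_T\mapsto q_T=A_T^Tr$ is a surjective linear map. There are two cases.

- Suppose $u_i\ne0$ for some $i\in T$. Then the equation $\partial_i\mathcal R(z)=u_iq_i$ holds only for a null set of $A_{S^c}$.
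- Suppose $u_T=0$. Then the point is critical for $F_{S,T}$. With $Y=[D_z\ \ D_u]$,
$$\nabla^2F=Y^TA^TAY+\begin{pmatrix}P^{-1}&-D_q\\-D_q&\nabla^2\mathcal R\end{pmatrix}.$$
The columns of $Y$ belonging to $u_{S^c}$ and $z_T$ vanish. Thus $M$ depends on $A_{S^c}$ only through the entries $-q_i$ in positions $(u_i,z_i)$ and $(z_i,u_i)$, for $i\in T$. The coefficient of $\prod_{i\in T}q_i^2$ in $\det M$ is $(-1)^{|T|}\det\nabla^2F_{S,T}\ne0$. Hence $M$ is invertible for almost every $A_{S^c}$.

Fubini's theorem proves the claim.

Finally, suppose a stationary point $w^*$ with $\operatorname{supp}z^*=S$ is degenerate. Then there are $w_l\to w^*$, $w_l\ne w^*$, and $(z_l,\xi_l)\in\mathcal G_\rho$ with $\|g_l\|=o(\|w_l-w^*\|)$. Pass to a subsequence with a common support $\operatorname{supp}z_l=S\cup T$. On this support, (5) forces $\xi_{l,i}=\partial_i\mathcal R(z_l)$. The gradient of $F$ in $(u,z_{S\cup T})$ at $w_l$ is therefore a subvector of $g_l$. It follows that this gradient vanishes at $w^*$ and has a singular derivative there. So the data lie in the null set $\mathcal E_{S,T}$. Proposition 1 completes the proof. ∎

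### E. Corollary 3 and Theorem 4 Details

*Proof of Corollary 3.* For a fixed signal $c$, the map $(A,\nu)\mapsto(A,Ac+\nu)$ preserves measure. Hence $(A,y)$ avoids any given null set almost surely.

The set $\Delta(P)$ is null, since it lies in the union of the coordinate hyperplanes and the critical values of $v\mapsto v\odot Pv$. For the two named priors, $\mathfrak Z=(0,\infty)^n$ and $z\mapsto z\odot\nabla\mathcal R(z)$ is a diffeomorphism onto its image. Thus (14) is a smooth image of a null set. Every $P$ is therefore nonresonant, and the proof of Theorem 2(b) applies. ∎

*Proof of Theorem 4.* Call the given matrix $A_0$ and put $\gamma_i=\sqrt{p_i}$. Rescaling $u$ turns (1) into the cost with $P=I$ and $A=A_0D_\gamma$. Stationarity and nondegeneracy are preserved, so we may study this cost.

We first show that, for almost every $(\gamma,y)$, the vector $q$ has no zero entry at any stationary point. Suppose $T=\{i:q_i=0\}$ is nonempty, and put $S=T^c$. By (8), $u_T=\xi_T=0$. If $S=\emptyset$, then $A_0^Ty=0$, which defines a null set.

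Otherwise, let $\widetilde{\mathcal R}(z_S)=\min_{z_T}\mathcal R(z_S,z_T)$, which satisfies (H). The pair $(z_S,\xi_S)$ satisfies (5) for $\widetilde{\mathcal R}$. In the convex case this follows by minimizing the subgradient inequality over $\zeta_T$. In the separable case it follows by taking $\zeta_T=z_T$ in (5).

Thus $(u_S,z_S)$ is stationary for the problem defined by $(A_S,y,\widetilde{\mathcal R})$. It has the same residual $r$, and $q_S$ has no zero entry. Apply Lemma 3(ii) to the charts of this smaller problem with
$$N=U\times\{r:(A_0^Tr)_T=0\}.$$
This set is null because $A_0$ has no zero column. The supposed point therefore exists only for a null set of $(\gamma,y)$.

The proofs of (a) and (b) now apply with Lemma 3(ii) in place of Lemma 3(i). For (c), the restrictions $\mathcal R(\cdot,0)$ remain convex or separable. Add to the definition of $\mathcal E_{S,T}$ the requirement that $q$ have no zero entry. After fixing $(\gamma_S,y)$ and a critical point, the map $\gamma_T\mapsto q_T=\gamma_T\odot(A_0^Tr)_T$ is then invertible and linear. The same Fubini argument applies. ∎

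### F. Proposition 5 Details

*Proof of Proposition 5.* Let $\mathfrak Z=\{z\ge0:\|z\|\le1\}$. Choose a small circle $\mathcal C$ on the unit sphere inside the open orthant. In spherical coordinates about its axis, let $\theta$ be the azimuth and let $s$ be the polar angle minus that of $\mathcal C$. Near $\mathcal C$, define
$$W=\exp(-1/s+2\cos\varphi),\qquad\varphi=1/s-\theta,\qquad s>0,$$
and $W=0$ for $s\le0$. This function is smooth and locally constant along rays. Extend it by a cutoff equal to one near $\mathcal C$. For small $\mu\in(0,1]$, the regularizer $\mathcal R=\frac12\|z\|^2+\mu W$ is strongly convex.

On the unit sphere, $\mathcal T(z)=y_1z/2$ and $\nabla_zf(\mathcal T(z),z)=-y_1^2z/4$. Since $|y_1|\geq2$ and $\nabla W\perp z$, a PGD step near $\mathcal C$ is
$$z^+=\frac{z-\tau\nabla W}{\|z-\tau\nabla W\|},\qquad\tau=\frac{\eta\mu}{1+\eta(y_1^2/4-1)}\in(0,1].$$
For $s>0$,
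$$\nabla W=W\big(s^{-2}(1+2\sin\varphi)\nabla s+2\sin\varphi\,\nabla\theta\big)\ne0.$$
On the sphere, $\|\nabla s\|=1$ and $\nabla s\perp\nabla\theta$. Lift $\theta$ to a real variable along the run. Taylor expansion gives
$$s^+-s=O(\tau Ws^{-2}),\qquad\varphi^+-\varphi=\tau Ws^{-4}\big(1+2\sin\varphi+o(1)\big)$$
as $s\downarrow0$, uniformly in $\theta$ and $\tau$.

These increments are $o(s)$. The second is positive near $\varphi=\pi/2$ and negative near $\varphi=3\pi/2$. Hence there is $\bar s>0$ such that a step from $0<s\le\bar s$ has $|s^+-s|\le s/2$ and preserves the condition $\varphi\in[\pi/2,3\pi/2]$.

Choose $z_0$ on the sphere with $\varphi_0=\pi$ and $1/s_0\ge1/\bar s+4$. On the sphere, $F(\mathcal T(z),z)$ equals $\mu W(z)$ plus a constant, so $W(z_k)$ is nonincreasing. Since $|\log W+1/s|\le2$, induction gives $0<s_k\le\bar s$ and $\varphi_k\in[\pi/2,3\pi/2]$ for all $k$.

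The increments of $z_k$ tend to zero and $\tau$ is bounded below, so $\nabla W(z_k)\to0$. This forces $s_k\to0$. Therefore $\theta_k=1/s_k-\varphi_k\to\infty$ with increments tending to zero, and every point of $\mathcal C$ is a limit point of $z_k$. The reconstructions equal $\frac{y_1}2z_k\odot z_k$, so they do not converge. ∎
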